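\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\allowdisplaybreaks

\title{On Transferring Worst-Case Rates between Nesterov's Acceleration\\ and Its Differential Equation under Regular Vanishing Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates for the equation $\ddot X+a(t)\dot X+\nabla f(X)=0$ are usually carried over to Nesterov's accelerated gradient method (\texttt{NAG}) by discretizing a Lyapunov function. We show that the rate itself transfers, whatever its proof. Let $a(t)=\alpha(t)/t$, where $\alpha$ is bounded, bounded away from zero, and has bounded derivatives of every order in $\log t$. Let the momentum be $1-a(k)+O(k^{-2})\in(0,1]$ and the step size at most $1/L$. Measure performance by the objective gap plus the kinetic energy, in the worst case over convex problems of all dimensions. Then \texttt{NAG} and FISTA at step $k$ are, up to a constant, at least as good as the equation at time $k$. If $\inf\alpha>1/2$ or $\sup\alpha<1$, the converse also holds, and the worst minimal gradient norm square of \texttt{NAG} is the same quantity times $k^{-1+o(1)}$. In particular, when $\inf\alpha>1$, the algorithm has the objective rate $O(1/k^2)$ if and only if the equation has the rate $O(1/t^2)$. It also follows that both underdamped exponents of Chen, Shi and Yuan, for $-1<r<2$, are optimal in this worst-case sense. The proof turns a trajectory of one system into a trajectory of the other on a new convex function of more variables.
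\end{abstract}

\section{Introduction}

Much of the modern theory of acceleration studies an algorithm through a differential equation. For a convex function $f$ with $L$-Lipschitz gradient, Nesterov's accelerated gradient method (\texttt{NAG}) \cite{Nes} is
\begin{equation}\label{nag}
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\nabla f(y_k)\qquad(k\ge1),
\end{equation}
with $x_1=x_0$ and $0<s\le1/L$. For a composite objective $\Phi=f+g$, with $g$ closed, proper and convex, FISTA \cite{BT} uses $x_{k+1}=\prox_{sg}(y_k-s\nabla f(y_k))$ instead. If time is counted in iterations and $s$ is absorbed into the objective, the low-resolution model of both methods is
\begin{equation}\label{ode}
\ddot X+a(t)\dot X+\nabla F(X)=0,\qquad X(1)=x_0,\quad\dot X(1)=0,
\end{equation}
where $a(k)\approx1-\beta_k$. Su, Boyd and Cand\`es \cite{SBC} derived this model. In their concluding discussion they called for a general theory mapping properties of such equations to properties of the algorithms.

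\subsection{Motivation}

Our starting point is the study by Chen, Shi and Yuan \cite{CSY} of the underdamped schedule $\beta_k=(k-1)/(k+r)$, $-1\le r<2$. Using the high-resolution framework of \cite{SDJS}, they obtained the rate $O(k^{-2(r+1)/3})$ for the objective value and $o(k^{-(2r+5)/3})$ for the minimal gradient norm square. They also observed that at $r=-1$ equation \eqref{ode} conserves energy, whereas \texttt{NAG} dissipates it through the gradient correction.

So the two systems behave differently over long times. Nevertheless, the objective exponent in \cite{CSY} is exactly the one that Attouch, Chbani and Riahi \cite{ACR} found for \eqref{ode}. The usual error estimates for numerical schemes cannot explain this agreement, because $sL$ need not be small and the horizon is unbounded. This suggests two questions.

\begin{tcolorbox}
\begin{itemize}
\item Does every worst-case rate of \eqref{ode} hold for \texttt{NAG} and FISTA, even when no Lyapunov function is known?
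\item Can the gradient correction make the worst-case rate of \texttt{NAG} better than that of \eqref{ode}?
\end{itemize}
\end{tcolorbox}

\subsection{Overview of contribution}

Throughout the paper the schedule is \emph{regular} in the following sense. We have $a(t)=\alpha(t)/t$ for $t\ge1$, with $\alpha$ smooth, and
\begin{equation}\label{regular}
\begin{gathered}
0<\alpha_0\le\alpha(t)\le\alpha_1,\qquad |\alpha^{(j)}(t)|\le C_jt^{-j}\quad(j\ge1),\\
\beta_k=1-a(k)+O(k^{-2}),\qquad 0<\beta_k\le1\quad(k\ge2).
\end{gathered}
\end{equation}
The coefficient $\beta_1$ plays no role in \eqref{nag}, and we set $\beta_1=1$. The function $\alpha$ need not converge or be monotone. It may pass between the underdamped and overdamped ranges infinitely often.

Define
\begin{align*}
\Lambda(t)&=\sup\frac{F(X(t))-F(x^\star)+\frac12\|\dot X(t)\|^2}{F(x_0)-F(x^\star)+\|x_0-x^\star\|^2},\\
W(n)&=\sup\frac{s(\Phi(x_n)-\Phi(x^\star))+\frac12\|x_n-x_{n-1}\|^2}{s(\Phi(x_0)-\Phi(x^\star))+\|x_0-x^\star\|^2},\qquad
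\mathcal G(n)=\sup\frac{s^2\min_{1\le k<n}\|\nabla f(y_k)\|^2}{\|x_0-x^\star\|^2}.
\end{align*}
Each supremum is over all finite dimensions, all problems with a minimizer $x^\star$, and all starting points $x_0\ne x^\star$ of finite objective value. In $\Lambda$, the function $F$ is convex and its gradient has any finite Lipschitz constant. In $W$ the method is FISTA, and in $\mathcal G$ it is \texttt{NAG}, with any $s\le1/L$. We write $W_0$ for $W$ restricted to $g=0$.

\paragraph{From the equation to the algorithms}
For every regular schedule, Theorem~\ref{forward} gives
\[
W_0(n)\le W(n)\le C\Lambda(n),\qquad \mathcal G(n)\le C\Lambda(n)/n.
\]
No knowledge of $\Lambda$, or of how a bound on it was proved, is needed.

\paragraph{From the algorithms to the equation}
If in addition $\alpha_0>1/2$ or $\alpha_1<1$, Theorem~\ref{converse} gives
\[
W_0(n)\ge c\Lambda(n),\qquad \mathcal G(n)\ge c_\delta\Lambda(n)/n^{1+\delta}\quad(\delta>0).
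\]
For these schedules, which include every constant $\alpha>0$, no finer analysis can improve the dimension-free rate predicted by \eqref{ode}. Table~\ref{tab} lists some consequences. Corollary~\ref{values} treats rates for the objective value alone.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\toprule
Friction & Order of $W_0(n)$ and $W(n)$ & $\mathcal G(n)$\\
\midrule
regular, $\alpha_0>1/2$ or $\alpha_1<1$ & $\Lambda(n)$ & $\Lambda(n)\,n^{-1+o(1)}$\\
$\alpha=r+1$, \ $-1<r\le2$ & $n^{-2(r+1)/3}$ & $n^{-(2r+5)/3+o(1)}$\\
$\alpha=3-\gamma/(\gamma+\log t)$, \ $\gamma>0$ & $n^{-2}(\log n)^{2\gamma/3}$ & $n^{-3+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Two-sided worst-case rates over all dimensions.}\label{tab}
\end{table}

\subsection{Notations}

All Hilbert spaces are real and separable. Constants $c,C>0$, including those implicit in $O$, $\lesssim$ and $\asymp$, depend only on the schedule and on the exponents chosen in Section~\ref{slow}. They never depend on the problem, its dimension or the horizon $T$. The symbol $o(1)$ and the word ``large'' are uniform in the same sense. By scaling and translation we take $s=1$, $L\le1$, $x^\star=0$ and optimal value zero. Put
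\[
m(t)=\exp\int_1^ta,\qquad m_k=(\beta_1\cdots\beta_{k-1})^{-1},\qquad
\cA\phi(t)=\frac1{m(t)^2}\int_1^t2am^2\phi .
\]
By \eqref{regular}, $m_k/m(k)=c_\infty+O(1/k)$ with $c_\infty>0$, and $(t/u)^{\alpha_0}\le m(t)/m(u)\le(t/u)^{\alpha_1}$ for $t\ge u$.

\subsection{Related works and organization}

General friction was analyzed by Attouch and Cabot, separately for the equation \cite{AC1} and for the algorithm \cite{AC2}. Underdamped upper bounds are in \cite{ACR,AAD2,CSY}, and their optimality for a nonsmooth differential inclusion is in \cite{AAD1}. The frameworks \cite{WRJ,USM,HF} give parallel continuous and discrete Lyapunov arguments. They transfer proofs of a specified form, whereas we compare the worst cases themselves. Performance estimation describes worst cases in discrete time \cite{DT,THG} and has a continuous counterpart \cite{KY}. Recent exact results concern particular parameters: constant friction or momentum under strong convexity \cite{PT,PS}, and the gradient norm of the classical fast gradient method \cite{Du}.

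We borrow three ideas. The first is smooth convex interpolation \cite{THG,AM}. The second is to realize a strict relaxed solution by adding a fast oscillation, as in Nash \cite{Nash} and De Lellis and Sz\'ekelyhidi \cite{DS}. The third is the energy dissipation of the discrete method, used for $r=-1$ in \cite[Section 5]{CSY}. Here it pays for the discretization error.

Section~\ref{relaxed} introduces relaxed sequences, and Section~\ref{slow} averages trajectories into slowly varying curves. Sections~\ref{secforward} and~\ref{secconverse} realize these curves by the equation and by the algorithm. Section~\ref{under} treats objective values and the underdamped case, and Section~\ref{concl} concludes.

\section{Relaxed sequences}\label{relaxed}

We enlarge the set of FISTA trajectories by allowing a hidden kinetic energy $K_k$, which may compensate for an error in the subgradient inequality.

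\begin{definition}
A \emph{relaxed sequence} consists of a closed convex function $h\ge0$ on a Hilbert space with $h(0)=0$, points $x_0=x_1,x_2,\dots$, and real numbers $\phi_k\ge h(x_k)$, $K_k\ge0$, $\sigma_k\ge0$ for $k\ge1$. With
\begin{gather*}
v_k=x_k-x_{k-1},\qquad p_k=\beta_kv_k-v_{k+1},\\
E_k=\phi_k+K_k+\tfrac12\|v_k\|^2,\qquad d_k=\beta_k^2E_k+(1-\beta_k^2)\phi_k-E_{k+1},
\end{gather*}
we require $d_k\ge0$ and
\begin{equation}\label{rel}
\phi_k+\ip{p_k}{y-x_k}\le h(y)+2K_k+d_k-\sigma_k\qquad\text{for all }y.
\end{equation}
We call $E_1+\|x_1\|^2$ the \emph{cost} and $\sigma_k$ the \emph{slack}. The slack is zero unless specified.
\end{definition}

Note that $d_k\le E_k-E_{k+1}$ and $\sigma_k\le2K_k+d_k$. We use three constructions.

\begin{itemize}
\item[\textbf{(I)}] \emph{Algorithms.} The inequality of \cite[Lemma 2.3]{BT} states that a FISTA step satisfies $\Phi(x_{k+1})-\Phi(y)\le\ip{p_k}{y_k-y}-\frac12\|p_k\|^2$. This is \eqref{rel} with $h=\Phi$, $\phi_k=\Phi(x_k)$ and $K_k=0$. Taking $y=x_k$ gives $d_k\ge0$. The case $f=0$ shows that a finite relaxed sequence can always be continued by $x_{k+1}=\prox_h(y_k)$, after lowering its last $(\phi_k,K_k)$ to $(h(x_k),0)$.

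\item[\textbf{(II)}] \emph{Weighted sums.} Replacing $x_k$ by $\sqrt w\,x_k$ and $h$ by $wh(\cdot/\sqrt w)$ multiplies cost, energy and slack by $w$. These quantities add under countable orthogonal sums of finite total cost.

\item[\textbf{(III)}] \emph{Storage.} At rest at the origin we may take $\phi_k=\frac23E_k$, $K_k=\frac13E_k$ and $d_k=0$. Then $w_kE_k$ is constant, where
\[
b_k=(1-\beta_k^2)/3,\qquad w_k=\prod_{j<k}(1-b_j)^{-1}\asymp m(k)^{2/3}.
\]
At any time we may switch to $\phi_k=0$, $K_k=E_k$, $d_k=0$, which gives slack $2E_k$.
\end{itemize}

Let $R(n)$ be the supremum of $E_n$ over relaxed sequences of cost at most one. Thus $W\le R$, $R(1)=1$ and $R\gtrsim m^{-2/3}$. Define
\[
N(t)=m(t)^{-2/3}\sup_{1\le u\le t}m(u)^{2/3}R(\lfloor u\rfloor),\qquad N_\delta(t)=t^\delta N(t).
\]
Then $N$ is nonincreasing and $m^{2/3}N$ is nondecreasing. Hence $N(2t)\asymp N(t)$, and $(m^2N)(u)\le(u/t)^{4\alpha_0/3}(m^2N)(t)$ for $u\le t$. It follows that
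\begin{equation}\label{discount}
m^{-2}+\cA N_\delta\lesssim N_\delta\qquad(\delta\ge-\alpha_0).
\end{equation}
Although $N$ is unknown, almost all of it can be made available as slack.

\begin{lemma}\label{reserve}
There is a relaxed sequence of cost at most one with $\sigma_k\gtrsim N(k)/\log^6k$ for all $k\ge8$.
\end{lemma}

\begin{proof}
Let $V_n$ be the supremum of $k(\|x_{k+1}\|-\max_{j\le k}\|x_j\|)$ over $k\le n$ and relaxed sequences of cost at most one. Clearly $V_n\le\sqrt2\,n$. Also $V_n\ge1$: take $h$ to be the indicator of $[0,\infty)$, $x_1=0$, $K_1=1$ and $x_2=1$. Every sequence of cost at most one satisfies $\|x_j\|\lesssim V_n\log(n+1)$ for $j\le n$.

\emph{Distance controls energy.} Put $P_k=\ip{v_k}{x_{k-1}}$, so that $\ip{p_k}{x_k}=\beta_k(P_k+\|v_k\|^2)-P_{k+1}$. Taking $y=0$ in \eqref{rel} gives $3\phi_k\le2E_k+d_k+\beta_kP_k-P_{k+1}$, and therefore
\[
E_{k+1}\le(1-b_k)E_k+b_k(\beta_kP_k-P_{k+1}).
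\]
Multiply by $w_{k+1}$ and sum by parts. Since $P_1=0$ and $w_{k+1}b_k\beta_k-w_kb_{k-1}=O(w_k/k^2)$,
\[
\max_{k\le n}w_kE_k\le1+C\log(n+1)\max_{k\le n}w_k|P_k|/k .
\]
Using $|P_k|\le\sqrt{2E_k}\|x_{k-1}\|$ and absorbing the square root, we obtain
\begin{equation}\label{virial}
m(t)^{2/3}N(t)\lesssim\log^4(t+1)\max_{n\le t}m(n)^{2/3}V_n^2/n^2 .
\end{equation}

\emph{Distance can be converted into stored energy.} Fix $n$. Choose a sequence of cost at most one and $k\le n$ such that $\Delta:=\|x_{k+1}\|-\varrho\ge V_n/(2k)$, where $\varrho=\max_{j\le k}\|x_j\|$. Let $e=x_{k+1}/\|x_{k+1}\|$. Add to $h$ the indicator of the ball of radius $\varrho$, and replace $x_{k+1}$ by $\varrho e$. This does not increase $h(x_{k+1})$. It adds $\Delta e$ to $p_k$, which raises the left side of \eqref{rel} on the ball by at most $\ell=\Delta(\varrho-\ip e{x_k})\ge0$. It lowers $\frac12\|v_{k+1}\|^2$ by exactly $\ell+\Delta^2/2$. Thus energy $\Delta^2/2$ is free for other use at time $k+1$. Continue this component as in (I).

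Adjoin a real coordinate $z$, with objective $\gamma z$ on $[0,\infty)$ and $+\infty$ elsewhere. Set $z_j=0$ for $j\le k$ and $z_{k+1}=\Delta/3$. The force at time $k$ is negative, hence a subgradient at zero. For $k<j<4n$ use the force $\gamma$, so that the velocities $v'_j$ satisfy
\[
m_jv'_j=m_{k+1}\Delta/3-\gamma\sum_{i=k+2}^jm_i\qquad(k<j\le4n).
\]
Choose $\gamma>0$ so that $z_{4n}=0$. The velocity changes sign once, so $z_j\ge0$ and these are proximal steps as in (I). From $z_{k+2}\ge0$ we get $\gamma\le2\Delta/3$. The energy used at time $k+1$ is therefore at most $5\Delta^2/18$, which is available.

Summing the velocities gives $0=z_{4n}\ge ck\Delta-16\gamma n^2$, so $\gamma\gtrsim V_n/n^2$. The relation $\sum_jv_j'=0$ also says that $m_{4n}|v'_{4n}|$ is the mean of $\gamma\sum_{i=j+1}^{4n}m_i$ over $k<j\le4n$, with weights $1/m_j$. At least half of the weight lies on $j\le3n$. Hence $|v'_{4n}|\gtrsim\gamma n\gtrsim V_n/n$.

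Now stop the coordinate by setting $z_{4n+1}=0$. The force is again a subgradient at zero, so \eqref{rel} holds with no energy loss. The energy $\frac12\beta_{4n}^2|v'_{4n}|^2\gtrsim V_n^2/n^2$ can then be stored as in (III).

\emph{Conclusion.} For $t=2^j$, take $n$ attaining the maximum in \eqref{virial}. Store this energy until time $8t$ and then switch to slack. The slack on $[8t,16t]$ is at least $cN(t)/\log^4(t+1)$. Sum these sequences with weights $1/(2(j+1)^2)$, $j\ge0$.
\end{proof}

\section{Averaging a trajectory}\label{slow}

Fix $\nu\in(0,1)\setminus[\alpha_0,\alpha_1]$, $\kappa\in(0,\nu)$ and
\[
0<\eta\le\min\{\alpha_0,\,1-\nu,\,\kappa,\,(\nu-\kappa)/4\},\qquad\eps=\eta/4 .
\]
If $\kappa>1/2$, require also $\eta\le2\kappa-1$. We use the time scales
\[
\tau_1=t^{\nu-\eta},\qquad\tau_2=t^{\nu-2\eta},\qquad M=t^\kappa,\qquad\text{so that}\quad t^\eta\le M\le t^{-2\eta}\tau_2 .
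\]
Fix an integer horizon $T$. A \emph{test trajectory} is one of the following, with cost at most one and $E\le N_\eps$ on $[1,2T]$:
\begin{itemize}
\item a relaxed sequence, with $E(t)=E_{\lfloor t\rfloor}$ and $\sigma(t)=\sigma_{\lfloor t\rfloor}$;
\item a solution of \eqref{ode}, with $E=F(X)+\frac12\|\dot X\|^2$, $\sigma=0$ and cost $E(1)+\|X(1)\|^2$.
\end{itemize}
Below, sizes are $O(N_\eps)$, errors are $O(N_{-3\eps})$, and Lemma~\ref{reserve} supplies slack $N_{-\eps}$.

\paragraph{(I) A common continuous form}
To each test trajectory we attach a curve $x$ with locally Lipschitz velocity and $\dot x(1)=0$, and scalar functions $\phi,\lambda,\hat a$. On $[1,2T]$ they will satisfy $\hat a=a+O(t^{-2})$ and
\begin{gather}
h(x)\le\phi,\qquad(\phi+|\lambda|+\|\dot x\|^2)(t)\lesssim N_\eps(u)\quad(t\ge u),\label{size}\\
\lambda-\ip{\ddot x+\hat a\dot x}{y-x}\le(1+C/t)h(y)\quad\text{for almost all $t$ and all }y,\label{support}\\
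\int_I(3\phi-\lambda+\|\dot x\|^2-2E+\sigma)\le CN_\eps(t)\quad\text{for all intervals }I\subset[t,2t],\label{weak}\\
E\le\cA\phi+CN_{-3\eps}.\label{avail}
\end{gather}
For a solution of \eqref{ode}, take $x=X$, $h=F$, $\phi=\lambda=F(X)$ and $\hat a=a$. The integrand in \eqref{weak} vanishes, and
\begin{equation}\label{duhamel}
E=\cA\phi+E(1)/m^2.
\end{equation}

For a relaxed sequence, let $x$ be the quadratic spline
\[
x(k+\omega)=\tfrac12(1-\omega)^2x_{k-1}+(\tfrac12+\omega-\omega^2)x_k+\tfrac12\omega^2x_{k+1}\qquad(0\le\omega<1),
\]
and let $\phi$ be the same combination of the $\phi_j$, with $\phi_0=\phi_1$. Then $\dot x=(1-\omega)v_k+\omega v_{k+1}$ and
\[
\ddot x+\hat a\dot x=-(1+\omega\hat a)p_k,\qquad\hat a=\frac{1-\beta_k}{1-\omega(1-\beta_k)}.
\]
Set $\lambda=(1+\omega\hat a)(\phi_k-2K_k-d_k+\sigma_k+\ip{p_k}{x-x_k})$. This gives \eqref{size} and \eqref{support}. Next,
\[
\int_k^{k+1}(x-x_k)=\frac{v_{k+1}-v_k}6,\qquad
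\int_k^{k+1}\|\dot x\|^2=\frac{\|v_k\|^2+\|v_{k+1}\|^2}2-\frac{\|v_{k+1}-v_k\|^2}6.
\]
Since $p_k=-(v_{k+1}-v_k)+O(\|v_k\|/k)$, the integral in \eqref{weak} over $[k,k+1]$ equals
\[
\tfrac12(\phi_{k-1}-2\phi_k+\phi_{k+1})+\tfrac12(\|v_{k+1}\|^2-\|v_k\|^2)+d_k+O(E_k/k).
\]
Telescoping and $d_k\le E_k-E_{k+1}$ prove \eqref{weak}; the two partial unit intervals contribute $O(N_\eps)$. Finally, $d_k\ge0$ gives
\begin{equation}\label{dduhamel}
m_n^2E_n\le E_1+\sum_{k<n}(m_{k+1}^2-m_k^2)\phi_k .
\end{equation}
Here $m_{k+1}^2-m_k^2=2c_\infty^2a(t)m(t)^2(1+O(1/k))$ for $|t-k|\le2$, and each interior spline weight has integral one. So \eqref{avail} follows from \eqref{discount}.

Inequality \eqref{support} tolerates an increase of the friction. Let $\hat m=\exp\int_1^t\hat a\asymp m$. By \eqref{size} and \eqref{support},
\[
\frac d{dt}\big[-\hat m\ip{\dot x}{y-x}\big]
=\hat m\big(\|\dot x\|^2-\ip{\ddot x+\hat a\dot x}{y-x}\big)\le Cm\,(h(y)+N_\eps).
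\]
Integrating from $\dot x(1)=0$, and using that $mN_\eps$ increases, we get
\begin{equation}\label{velocity}
-\ip{\dot x}{y-x}\le Ct\,(h(y)+N_\eps).
\end{equation}
Multiply this by $a+b-\hat a$ and add \eqref{support}. For a suitable constant $C_0$ and all $b\ge C_0t^{-2}$,
\begin{equation}\label{robust}
\lambda-\ip{\ddot x+(a+b)\dot x}{y-x}\le h(y)+Cbt\,(h(y)+N_\eps).
\end{equation}

Properties \eqref{size}, \eqref{weak}, \eqref{avail}, \eqref{velocity} and \eqref{robust} add under orthogonal sums. From now on $x,h,\phi,\lambda,E$ denote the sum of the test trajectory and the sequence of Lemma~\ref{reserve}. For large $t$ and intervals $I\subset[t,2t]\cap[1,2T]$, we then have
\begin{equation}\label{strict}
\int_I(3\phi-\lambda+\|\dot x\|^2-2\cA\phi+N_{-\eps})\le CN_\eps(t).
\end{equation}

\paragraph{(II) Random changes of time}
Define
\[
\tau_0(t)=m(t)\int_t^\infty\frac{u^{\nu-1}}{m(u)}\,du\quad(\nu<\alpha_0),\qquad
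\tau_0(t)=-m(t)\int_1^t\frac{u^{\nu-1}}{m(u)}\,du\quad(\nu>\alpha_1).
\]
In both cases $\dot\tau_0-a\tau_0=-t^{\nu-1}$ and $\tau_0^{(j)}=O(t^{\nu-j})$. Let $\omega_1,\omega_2$ be independent, each with a smooth unimodal density supported in $[-1,1]$. Put
\[
\theta=t+\tau_0+\omega_1\tau_1+\omega_2\tau_2,\qquad Y(t)=x(\theta(t)).
\]
For a large $t_0$ and $t\in[t_0,T]$ we have $\theta=t(1+O(t^{-\eta}))\in[t/2,2t]$, $\dot\theta=1+O(t^{-\eta})$, and
\[
b:=\ddot\theta+a\dot\theta-a(\theta)\dot\theta^2=(\dot\tau_0-a\tau_0)'+O(t^{\nu-\eta-2})=(1-\nu+o(1))t^{\nu-2}.
\]
The purpose of $\tau_0$ is to make $b$ positive. For $|\zeta|\le t^{\nu-\eta-2}$,
\[
\ddot Y+(a+\zeta)\dot Y=\dot\theta^2\Big[\ddot x(\theta)+\Big(a(\theta)+\frac{b+\zeta\dot\theta}{\dot\theta^2}\Big)\dot x(\theta)\Big].
\]
So \eqref{robust} applies, and for all $y$,
\begin{equation}\label{copy}
\lambda(\theta)-\ip{\ddot Y+(a+\zeta)\dot Y}{y-Y}\le(1+Ct^{-\eta})h(y)+CN_{-3\eps}.
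\end{equation}

\paragraph{(III) Averaging}
Let $X(t)=\Ex[Y(t)\mid\omega_1]$, regarded as a curve in the Hilbert space of square-integrable functions of $\omega_1$. Define
\begin{gather*}
G=-\ddot X-a\dot X,\qquad\bar\phi=\Ex\phi(\theta),\qquad\mu=\Ex N_{-2\eps}(\theta)\asymp N_{-2\eps},\qquad U=\bar\phi+2\mu,\\
\cE(t)=m(t)^{-2}\int_{t_0}^t2am^2U,\qquad K=\cE-U-\tfrac12\|\dot X\|^2.
\end{gather*}
We adjoin an index $\star$, regarded as later than every time, at which $X,G,U,\bar\phi,\mu$ and $N_\delta$ are zero. It will represent the minimizer.

\begin{proposition}\label{slowprop}
There is a constant $t_1$ such that, if $T\ge t_1$, the following hold on $[t_1,T]$.
\begin{itemize}
\item[(a)] $X,U,K$ are smooth, and $\|X^{(j+1)}\|\lesssim\sqrt{N_\eps}\,\tau_2^{-j}$ and $|U^{(j)}|+|K^{(j)}|\lesssim N_\eps\tau_2^{-j}$ for each $j\ge0$. Moreover $U(t)\lesssim\min\{1,N_\eps(u)\}$ for $t\ge u$.
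\item[(b)] For $t\in[t_1,T]\cup\{\star\}$ and $|\zeta|\le u^{\nu-\eta-2}$,
\begin{equation}\label{main}
U(u)+\ip{G(u)-\zeta\dot X(u)}{X(t)-X(u)}\le U(t)+2K(u)-\mu(u)-\mu(t).
\end{equation}
\item[(c)] $K\ge\mu$, \ $\dot U=\ip G{\dot X}-\dot K-2aK$, \ and $\cE(T)\ge E(T)/2$.
\item[(d)] $\|X(u)\|$ and $-\ip{\dot X(u)}{X(t)-X(u)}$ are bounded above by a locally bounded function of $u$, uniformly in $t$, $T$ and the test trajectory.
\end{itemize}
\end{proposition}

\begin{proof}
Given $\omega_1$, the variable $\theta(t)$ has a smooth density whose $j$th time derivative has $L^1$ norm $O(\tau_2^{-j})$. Together with \eqref{size}, the bound $\phi\le2$ and the equation $\dot\cE=2a(U-\cE)$, this proves (a). Part (d) follows from \eqref{size}, \eqref{velocity} and Jensen's inequality.

For (b), we first estimate $V=\Ex\|Y-X\|^2=\frac12\Ex\|x(\theta)-x(\theta')\|^2$, where $\theta'$ uses the same $\omega_1$ and an independent copy of $\omega_2$. The integrand is $O(\tau_2^2N_\eps)$. If $\pi_0$ is the density of $\omega_1$, the joint density of $(\theta,\theta'-\theta)$ at $(y,z)$ is
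\[
\frac1{\tau_1\tau_2}\int\pi_0(\omega)\,\pi_0\Big(\frac{y-t-\tau_0-\omega\tau_2}{\tau_1}\Big)\pi_0\Big(\omega+\frac z{\tau_2}\Big)\,d\omega .
\]
Its $j$th time derivative has $L^1$ norm $O(\tau_1^{-j})$. Hence $|\ddot V|+|\dot V|/t\lesssim(\tau_2/\tau_1)^2N_\eps\le N_{-3\eps}$. For $Y^\circ=Y-X$ we obtain
\[
\Ex\ip{\ddot Y^\circ+(a+\zeta)\dot Y^\circ}{Y^\circ}
=\tfrac12\big(\ddot V+(a+\zeta)\dot V\big)-\Ex\|\dot Y^\circ\|^2
=\|\dot X\|^2-\Ex\|\dot x(\theta)\|^2+O(N_{-3\eps}).
\]
Apply \eqref{copy} at time $u$ with $y=X(t)(\omega_1)$, and take expectations. Jensen's inequality gives $\Ex h(y)\le\bar\phi(t)$. Also $u^{-\eta}\bar\phi(t)\lesssim N_{-3\eps}(u)+N_{-3\eps}(t)$, by considering $t\ge u$ and $t\le u$ separately. Consequently
\begin{multline*}
\bar\phi(u)-\bar\phi(t)+\ip{G(u)-\zeta\dot X(u)}{X(t)-X(u)}\\
\le\Ex\big(\phi-\lambda+\|\dot x\|^2\big)(\theta(u))-\|\dot X(u)\|^2+CN_{-3\eps}(u)+CN_{-3\eps}(t).
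\end{multline*}
Given $\omega_2$, the density of $\theta(u)$ is $O(1/\tau_1)$ and its superlevel sets are intervals. Integrating \eqref{strict} over these sets bounds the last expectation by
\[
2\Ex(\cA\phi)(\theta(u))-2\bar\phi(u)-cN_{-\eps}(u)+CN_\eps(u)/\tau_1(u).
\]
Since $|(\cA\phi)'|\lesssim N_\eps/t$, we have $\cA\phi(\theta)=\cA\phi+O(N_{-3\eps})$. Since $am^2=(am^2)(\theta)\,\dot\theta\,(1+O(t^{-\eta}))$, a change of variable and \eqref{discount} give
\begin{equation}\label{Elower}
\cE\ge\cA\phi-CN_{-3\eps}.
\end{equation}
The left side of \eqref{main}, minus $U(t)$, is therefore at most
\[
2K(u)+6\mu(u)-cN_{-\eps}(u)-2\mu(t)+CN_{-3\eps}(u)+CN_{-3\eps}(t).
\]
This proves (b) for large $t_1$, first for almost every $u$ and then by continuity.

Taking $t=u$ in (b) gives $K\ge\mu$. The identity in (c) restates $\dot\cE=2a(U-\cE)$. The last claim follows from \eqref{avail}, \eqref{Elower} and $\cE\ge\mu$.
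\end{proof}

\section{From the differential equation to Nesterov's acceleration}\label{secforward}

We now turn $K$ into the kinetic energy of an oscillation in new coordinates. We enlarge the constant $t_1$ finitely many times, restricting the curves accordingly. A switch $\iota$ allows the construction to be reused. In this section $\iota=0$; in the next, $\iota=1$ and $\kappa>1/2$.

\paragraph{(I) The oscillation}
Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi'\|_{L^2}=1$. Put
\[
e(z)=\varphi(\cdot-z)\in L^2(\mathbb R),\qquad\Gamma(z)=\ip{e'(0)}{e'(z)},\qquad\chi=-\Gamma''(0)>0.
\]
Then $\ip e{e'}=0$, $\ip e{e''}=-1$, and $1-\Gamma(z)=\frac12\|e'(z)-e'(0)\|^2\ge cz^2$ for $|z|\le2$. Let $D$ solve
\[
\dot D+2aD=2\iota\chi(2K-D)/M^2,\qquad D(t_1)=0 .
\]
Since $\iota t/M^2\le t^{-\eta}$, \eqref{discount} gives $0\le D\lesssim N_{-3\eps}$, and $D$ obeys the same derivative bounds as $K$. For large $t$ the function $\rho=\sqrt{2K-D}$ thus satisfies $\mu\le\rho^2\lesssim N_\eps$ and
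\[
|\rho^{(j)}|\lesssim\rho\,(t^{3\eps}/\tau_2)^j\le\rho\,(t^{-\eta}/M)^j.
\]
Define $\xi=\rho M\,e(z(t))$, with the phase chosen so that $\|\dot\xi\|=\rho$:
\[
M\dot z=\sqrt{1-\|\varphi\|^2((\rho M)'/\rho)^2}=1+O(t^{-2\eta}).
\]
Differentiation gives $\xi^{(j)}=\rho M^{1-j}(e^{(j)}(z)+O(t^{-\eta}))$ for $j\le4$. Put $Z=(X,\xi)$ and $H=-\ddot Z-a\dot Z$, both zero at $\star$. By Proposition~\ref{slowprop},
\begin{gather}
\dot U=\ip H{\dot Z}-\iota\chi\rho^2/M^2,\qquad U+\tfrac12\|\dot Z\|^2=\cE-D/2,\label{balance}\\
\|\dot Z\|\lesssim t^{\eta/2}\rho,\qquad\|Z^{(j)}\|\asymp\rho M^{1-j}\quad(j=2,3,4).\label{Zsize}
\end{gather}

\paragraph{(II) Nearby and distant times}
Evaluate $\rho$ and $M$ at $u$. If $u',t'$ are within $3M$ of $u$, then
\begin{equation}\label{near}
\ip{\dot H(u')}{\dot Z(t')}=\frac{\rho^2}{M^2}\Big[-\Gamma''\Big(\frac{t'-u'}M\Big)+o(1)\Big].
\end{equation}
Indeed, the main term is $-\ip{\xi^{(3)}(u')}{\dot\xi(t')}$. Relative to $\rho^2/M^2$, the contribution of $X$ is $O(u^{3\eps}M^2/\tau_2^2)$ and that of the friction is $O(u^{\eta/2}M/u)$.

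If $|t-u|\ge2M$ or $t=\star$, and $|u'-u|\le2$, then $\xi(t)$ and the derivatives of $\xi$ at $u'$ have disjoint supports. For $|\zeta|\le1/u$ this gives
\begin{equation}\label{far}
-\ip{\ddot\xi(u')+(a(u')+\zeta)\dot\xi(u')}{\xi(t)-\xi(u)}=-\rho^2(1+O(u^{-\eta}))=-2K(u)+O(N_{-3\eps}(u)).
\end{equation}
These estimates lead to the first transfer theorem.

\begin{theorem}\label{forward}
For every regular schedule there is a constant $C$ such that, for all $n\ge2$,
\[
W_0(n)\le W(n)\le R(n)\le C\Lambda(n),\qquad\mathcal G(n)\le C\Lambda(n)/n .
\]
\end{theorem}

\begin{proof}
A Huber function with sufficiently small slope shows that $\Lambda(n),W_0(n),\mathcal G(n)>0$ for each $n$. So bounded horizons only affect constants, here and in Theorem~\ref{converse}. Every relaxed sequence of cost at most one is a test trajectory. Apply the construction to it, with $T$ large and $\iota=0$.

\emph{Convexity.} Let $B(u,t)=U(t)-U(u)-\ip{H(u)}{Z(t)-Z(u)}$. If $z=(t-u)/M(u)$ satisfies $|z|\le2$, then \eqref{balance} and \eqref{near} give
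\[
B(u,t)=\int_u^t\!\!\int_u^{t'}\ip{\dot H(u')}{\dot Z(t')}\,du'\,dt'=\rho^2\big(1-\Gamma(z)+o(1)z^2\big)\ge c\rho^2z^2 .
\]
For all other $t$, including $\star$, \eqref{main} and \eqref{far} give $B(u,t)\ge\mu(u)/2$. Also $B(\star,t)=U(t)>0$.

\emph{Starting from rest.} Assume $t_1\ge2$, and put $t_2=t_1+1$ and $S(t)=\int_1^t1/m$. Let $J$ be smooth, convex and nondecreasing, constant on $[0,S(t_1)]$, and equal to the identity on $[S(t_2),\infty)$. Define $\vartheta:[1,T]\to[t_1,T]$ by $S(\vartheta)=J(S)$, and put $\hat Z=Z\circ\vartheta$. Then
\[
\hat H:=-\ddot{\hat Z}-a\dot{\hat Z}=\dot\vartheta^2H(\vartheta)-J''(S)\,m(\vartheta)\,m^{-2}\dot Z(\vartheta).
\]
Define $\hat U$ by $\dot{\hat U}=\ip{\hat H}{\dot{\hat Z}}$ and $\hat U=U$ on $[t_2,T]\cup\{\star\}$. Let $\hat B$ be the corresponding version of $B$. It vanishes on $[1,t_1]^2$, and
\begin{equation}\label{early}
\hat B(u,t)\ge-C\min\{1,|t-u|^2\}\qquad\text{if }\min\{u,t\}\le t_2,
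\end{equation}
where the minimum on the right is read as $1$ if either index is $\star$. For $|t-u|\le1$, this follows from the double integral formula. Otherwise, if $u\le t_2$, use $B\ge0$, $U\le C$, $J''\ge0$ and Proposition~\ref{slowprop}(d), which extends to $Z$ by disjointness of supports. If $t\le t_2<u$, use $\hat B(u,t)=B(u,\vartheta(t))+O(1)$.

One more coordinate removes the defect in \eqref{early}. Let $q(t)=\min\{t_2-\frac12,(t_2+1-t)_+\}$, and solve $\ddot y+a\dot y=-q$ with $y(1)=\dot y(1)=0$. Assign to time $t$ the position $y(t)$, gradient $q(t)$ and value $-\int_t^\infty q\dot y$. Assign to $\star$ the data of time $t_2+1$. We have $\dot y\le0$ everywhere and $\dot y\le-c$ on $[3/2,t_2+1]$. Hence the version of $B$ for this coordinate is
\[
\int_u^t(q(t')-q(u))\dot y(t')\,dt'\ge c|q(t)-q(u)|^2 .
\]
If the interval between $u$ and $t$ meets $[t_1,t_2]$, then $|q(t)-q(u)|\ge\min\{\frac12,|t-u|\}$. A sufficiently large constant weight on this coordinate therefore dominates \eqref{early}.

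Write $Z_u,H_u,U_u,B$ for the data of the orthogonal sum. The curve starts from rest, $U_1+\|Z_1-Z_\star\|^2\le C$, and $H_\star=0$, $U_\star=0$. Since $H_u$ is Lipschitz on $[1,T]$, the preceding bounds give a number $\delta>0$, which may depend on $T$, such that
\[
B(u,t)\ge\tfrac\delta2\|H_u-H_t\|^2\qquad(u,t\in[1,T]\cup\{\star\}).
\]

\emph{The objective.} As in smooth convex interpolation \cite{THG,AM}, set
\[
\tilde h(y)=\sup_u\big\{U_u+\tfrac\delta2\|H_u\|^2+\ip{H_u}{y-Z_u}\big\}.
\]
At $y=Z_t-\delta H_t$, the supremum is attained by $u=t$. So the Moreau envelope $F$ of $\tilde h$ with parameter $\delta$ is convex, has Lipschitz gradient, and satisfies $F(Z_t)=U_t$ and $\nabla F(Z_t)=H_t$. Thus $Z_t$ solves \eqref{ode}, and $Z_\star$ minimizes $F$. The energy at time $T$ is at least $\cE(T)\ge E_T/2$.

To pass to finite dimension, restrict $F$ to increasing finite-dimensional subspaces that contain $Z_1,Z_\star$ and have dense union. The orthogonal projections converge to the identity uniformly on the compact set $\{H_t\}$. By Gronwall's inequality, the restricted solutions converge in $C^1[1,T]$. Hence $E_T\le C\Lambda(T)$, which proves $R\le C\Lambda$.

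\emph{Gradient norms.} For \texttt{NAG}, apply $f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\frac12\|\nabla f(x)-\nabla f(y)\|^2$ to the pairs $(x_k,y_k)$ and $(y_k,x_{k+1})$. This gives
\[
2d_k\ge\|\nabla f(y_k)-\nabla f(x_k)\|^2+\|\nabla f(x_{k+1})\|^2 ,
\]
so $\|\nabla f(y_k)\|^2\le4(d_k+d_{k-1})$. Sum over $n/2<k<n$ and use $E_1\le\frac12\|x_1\|^2$ to get $\mathcal G(n)\lesssim\Lambda(\lfloor n/2\rfloor)/n$. By \eqref{duhamel}, $m^2\Lambda$ is nondecreasing, so $\Lambda(\lfloor n/2\rfloor)\lesssim\Lambda(n)$.
\end{proof}

\section{From Nesterov's acceleration to the differential equation}\label{secconverse}

For the converse we sample the same curve at integer times. The gradient correction removes energy from the oscillation at the rate $\chi\rho^2/M^2$. This is the term switched on by $\iota=1$. It is affordable when $\kappa>1/2$, which explains the additional hypothesis.

\begin{theorem}\label{converse}
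Let the schedule be regular, with $\alpha_0>1/2$ or $\alpha_1<1$. There is $c>0$, and for each $\delta>0$ there is $c_\delta>0$, such that for all $n\ge2$,
\[
W_0(n)\ge c\Lambda(n),\qquad\mathcal G(n)\ge c_\delta\Lambda(n)/n^{1+\delta}.
\]
In particular, $W_0\asymp W\asymp\Lambda$.
\end{theorem}

\begin{proof}
The hypothesis allows $1/2<\kappa<\nu<1$ with $\nu\notin[\alpha_0,\alpha_1]$. Take any test trajectory with $T$ large, and construct $Z$ with $\iota=1$. In this proof put
\[
Z_k=Z(k),\quad U_k=U(k),\quad v_k=Z_k-Z_{k-1},\quad q_k=\beta_{k-1}v_{k-1}-v_k,
\]
with $q_\star=0$, and let $B_{kj}=U_j-U_k-\ip{q_k}{Z_j-Z_k}$. We claim that $B_{kj}\ge0$ for $k,j\in\{k_1,\dots,T,\star\}$, where $k_1$ is a large constant. The case $k=\star$ is clear.

\emph{Distant indices.} Let $|j-k|\ge2M(k)$ or $j=\star$. For a constant $\zeta$, put $\tilde m=me^{\zeta t}$ and $\ell_i=\int_{i-1}^i1/\tilde m$. Uniformly in $\zeta$, we have $\ell_k/\ell_{k-1}=\exp(-\zeta-a(k)+O(k^{-2}))$. So some $\zeta=O(k^{-2})$ makes this ratio equal to $\beta_{k-1}$. The vector $v_i/\ell_i$ is the mean of $\tilde m\dot Z$ on $[i-1,i]$ with respect to $dt/\tilde m$, and $(\tilde m\dot Z)'=-\tilde m(H-\zeta\dot Z)$. Therefore
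\[
q_k=\int_{k-2}^k\pi(u)\big(H-\zeta\dot Z\big)(u)\,du,\qquad\pi\ge0,\qquad\int\pi=1+O(1/k).
\]
Here $\pi/(\ell_k\tilde m)$ is the hat function with peak $1$ at $k-1$ that is piecewise affine in $\int du/\tilde m$.

Integrate \eqref{main}, with $t=j$, against $\pi$. Replacing $U(u),K(u),X(u)$ by their values at $k$ costs $O(N_\eps/\tau_2)$. As before, $U_j/k\lesssim N_{-3\eps}(k)+N_{-3\eps}(j)$. Adding \eqref{far}, we find
\[
B_{kj}\ge c\big(\mu(k)+\mu(j)\big)-C\big(N_{-3\eps}(k)+N_{-3\eps}(j)\big)\ge0 .
\]

\emph{Nearby indices.} Let $|j-k|\le2M$, with $\rho,M$ evaluated at $k$, and let $i,l$ lie between $j$ and $k$. Taylor's formula, \eqref{regular} and \eqref{Zsize} give
\[
q_l=H(l-1)+O(k^{-\eta}\rho/M^2),\qquad v_l=\dot Z(l)+O(\rho/M),\qquad\ddot H=O(\rho/M^3).
\]
Since $\|\dot Z\|\lesssim k^{\eta/2}\rho$, it follows from \eqref{near} that
\begin{equation}\label{dnear}
\ip{q_i-q_{i-1}}{v_l}=\frac{\rho^2}{M^2}\Big[-\Gamma''\Big(\frac{l-i}M\Big)+o(1)\Big].
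\end{equation}
The same estimates give $\frac12(q_l+q_{l-1})=H(l-\frac12)-\dot H(l)+O(k^{-\eta}\rho/M^2)$ and
\[
\int_{l-1}^l\ip H{\dot Z}=\ip{H(l-\tfrac12)}{v_l}+o(\rho^2/M^2),\qquad\ip{\dot H(l)}{v_l}=(\chi+o(1))\rho^2/M^2 .
\]
Thus \eqref{balance}, with $\iota=1$, yields
\[
U_l-U_{l-1}=\tfrac12\ip{q_l+q_{l-1}}{v_l}+o(\rho^2/M^2).
\]
For $j>k$, summation gives
\[
B_{kj}=\sum_{l=k+1}^j\ \sideset{}{'}\sum_{i=k+1}^l\ip{q_i-q_{i-1}}{v_l}+o(1)|j-k|\rho^2/M^2,
\]
where the prime gives weight $1/2$ to $i=l$. For $j<k$ the same formula holds with the range $j<l\le i\le k$. By \eqref{dnear}, these are Riemann sums over a triangle. With $z=(j-k)/M$, they give $B_{kj}=\rho^2(1-\Gamma(z)+o(1)z^2)\ge0$. The claim is proved.

\emph{Starting from rest.} Redefine $(Z_k,U_k)=(Z_{k_1},U_{k_1})$ for $0\le k\le k_1$, and recompute $v_k,q_k$. Then $q_k=0$ for $2\le k\le k_1$ and $q_{k_1+1}=-v_{k_1+1}$, while later $q_k$ are unchanged. For all $j$, we still have $B_{kj}\ge0$ when $k\ge k_1+2$. When $k\le k_1+1$, Proposition~\ref{slowprop}(a),(d) gives $B_{kj}\ge-C_*$ for a constant $C_*\ge1$.

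Take new orthogonal vectors $q'_k$ of lengths $c_k>0$ for $2\le k\le k_1+1$, and set $q'_k=0$ afterwards. Generate $Z'_k$ from rest at zero by $v'_k=\beta_{k-1}v'_{k-1}-q'_k$. Put $U'_k=\beta_k\|q_k'\|^2/2$, and assign to $\star$ the data of index $k_1+2$. For $2\le k\le k_1+1$, the product $\ip{q'_k}{Z'_j-Z'_k}$ equals $c_k^2$ if $j<k$, and is at most $-\beta_kc_k^2$ if $j>k$. Hence
\[
B'_{kj}\ge\tfrac12\beta_kc_k^2\quad(j>k),\qquad B'_{kj}\ge\tfrac12\beta_jc_j^2-\tfrac32c_k^2\quad(2\le j<k).
\]
Choose $c_{k_1+1},\dots,c_2$ in that order so that all these bounds exceed $C_*$. For $k\ge k_1+2$ we have $B'_{kj}=U_j'\ge0$. The orthogonal sum, still denoted by $Z_k,q_k,U_k$, therefore satisfies $B_{kj}\ge0$ for all $k,j\in\{2,\dots,T,\star\}$, and $\|Z_1-Z_\star\|\le C$.

\emph{The objective.} Let $\tilde h(y)=\max_k\{U_k+\ip{q_k}{y-Z_k}\}$, and let $f$ be its Moreau envelope with parameter $1$, on the finite-dimensional span of the data. Then $f$ is convex and $1$-smooth, with minimum $0$ at $Z_\star$. Since $q_{k+1}\in\partial\tilde h(Z_{k+1})$, the point $y_k=Z_k+\beta_kv_k=Z_{k+1}+q_{k+1}$ satisfies $\nabla f(y_k)=q_{k+1}$. So $(Z_k)_{k\le T}$ is exactly a run of \texttt{NAG} on $f$.

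We have $f(Z_T)\ge U_T-\frac12\|q_T\|^2$. By \eqref{balance} and \eqref{Zsize}, the final energy of the run is at least $\cE(T)-CN_{-3\eps}(T)\ge\cE(T)/2$. Also $\|q_k\|\gtrsim\rho(k)/M(k)$ for $k\ge k_1+2$, and $\|q_k\|\ge1$ for earlier $k$. We conclude that, for every test trajectory and every $T\ge2$,
\begin{equation}\label{both}
E(T)\le CW_0(T),\qquad\mathcal G(T)\gtrsim T^{-2\kappa-2\eps}N(T).
\end{equation}

\emph{Removing the size restriction.} Let $Q_T=1+\sup_{t\le T}\Lambda(t)/N_\eps(t)<\infty$. Take a solution of \eqref{ode} of cost one. Its energy is nonincreasing, so after weighting by $1/(CQ_T)$ it is a test trajectory for every horizon $n\le T$. By \eqref{both},
\[
\Lambda(n)\le CQ_TW_0(n)\le CQ_TN(n)\qquad(2\le n\le T).
\]
Thus $\Lambda(t)/N_\eps(t)\le CQ_Tt^{-\eps}\le Q_T/2$ for all large $t\le T$. This gives $Q_T\le C+Q_T/2$, so $Q_T\le C$ and $\Lambda\lesssim W_0\le N$. Finally, take $\kappa$ close enough to $1/2$, and $\eta$ small enough, that $2\kappa+2\eps\le1+\delta$ in \eqref{both}.
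\end{proof}

The scheme in \cite{CSY} begins with one additional gradient step, which changes neither theorem. That step increases neither the gap nor the distance to a minimizer. For the lower bounds, start it from $Z_1+q_k$, where the $k$th affine piece of $\tilde h$ is active at $Z_1$. Here $k\ne\star$ and $\|q_k\|\le C$.

\section{Objective values and the underdamped case}\label{under}

Say that a system \emph{has objective rate $\psi$} if its worst-case ratio, with the kinetic term deleted from the numerator, is $O(\psi)$.

\begin{corollary}\label{values}
Let the schedule be regular. Let $\psi>0$ be nonincreasing, with $m^p\psi$ nondecreasing for some $p<2$. If \eqref{ode} has objective rate $\psi$, then so do \texttt{NAG} and FISTA. If $\alpha_0>1/2$ or $\alpha_1<1$, the three statements are equivalent. In particular, when $\alpha_0>1$, they are equivalent for $\psi(t)=t^{-2}$.
\end{corollary}

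\begin{proof}
The hypothesis gives $m^{-2}+\cA\psi\lesssim\psi$, and likewise for the sum in \eqref{dduhamel}. By \eqref{duhamel} and \eqref{dduhamel}, each system has objective rate $\psi$ exactly when its worst-case energy is $O(\psi)$. Apply Theorems~\ref{forward} and~\ref{converse}. For the last statement, take $p=2/\alpha_0$.
\end{proof}

A short computation for the equation now gives two-sided results for the algorithms.

\begin{corollary}
Suppose \eqref{regular} holds with $\alpha=r+1\in(0,3]$, or with $\alpha(t)=3-\gamma/(\gamma+\log t)$ for some $\gamma>0$. Then
\[
W_0(n)\asymp W(n)\asymp m(n)^{-2/3},\qquad\mathcal G(n)=m(n)^{-2/3}n^{-1+o(1)},
\]
as in Table~\ref{tab}. In particular, for $-1<r<2$, neither exponent $2(r+1)/3$ nor $(2r+5)/3$ of \cite{CSY} can be increased in a bound that is uniform over smooth convex problems of all dimensions.
\end{corollary}

\begin{proof}
Storage gives $m^{-2/3}\lesssim R\lesssim\Lambda$. For the upper bound we adapt the Lyapunov function of \cite{ACR,CSY}. Put $w=m^{2/3}$ and
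\[
b=a\dot w-\ddot w=\frac{2w}{3t^2}\Big(\frac{\alpha^2}3+\alpha-t\dot\alpha\Big),\qquad
\mathcal L=w\Big(F(X)+\frac12\|\dot X\|^2\Big)+\dot w\ip X{\dot X}+\frac b2\|X\|^2 .
\]
Along \eqref{ode}, $\dot{\mathcal L}=\dot w\big(F(X)-\ip{\nabla F(X)}X\big)+\frac12\dot b\|X\|^2$. In both cases, for large $t$, we have $\dot b\le0$ and
\[
wb-\dot w^2=\frac{2w^2}{3t^2}\Big(\alpha-\frac{\alpha^2}3-t\dot\alpha\Big)\ge0 .
\]
For the second schedule this is because $3-\alpha\asymp1/\log t$, whereas $t\dot\alpha$ and $t^2\ddot\alpha$ are $O(1/\log^2t)$. Hence $wF(X)\le\mathcal L\le C$ for solutions of cost one and large $t$. By \eqref{duhamel}, $\Lambda\lesssim m^{-2/3}$.

Theorems~\ref{forward} and~\ref{converse} now give the displayed rates. For constant $\alpha$, an objective rate $n^{-p}$ with $2\alpha/3<p<2\alpha$ would give $W_0(n)\lesssim n^{-p}$ by \eqref{dduhamel}, a contradiction.
\end{proof}

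\section{Conclusion and discussion}\label{concl}

For regular vanishing friction, every dimension-free worst-case energy rate of the low-resolution equation holds for \texttt{NAG} and FISTA. When $\alpha_0>1/2$ or $\alpha_1<1$, only a constant is lost in this passage. The agreement of the exponents in \cite{ACR} and \cite{CSY} is therefore an instance of a general equivalence.

The equivalence is compatible with the extra dissipation observed in \cite{CSY} on a fixed objective. Our construction changes the function and increases the dimension. It moves the energy into oscillations of period longer than $\sqrt t$, on which the gradient correction has only a summable relative effect. Accordingly, the theorems make no comparison for a fixed function or a fixed dimension. They also do not identify the worst case of the high-resolution equation itself.

Regularity is used to make the random changes of time almost preserve the equation. It excludes schedules with jumps or restarts, which leaves the following question.

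\begin{tcolorbox}
Does $W(n)\le C\Lambda(n)$ hold for every bounded measurable friction $a\ge0$, with $\beta_k=\exp\big(-\int_k^{k+1}a\big)$?
\end{tcolorbox}

\end{document}
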